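\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\proba}{\mathbb{P}}
\DeclareMathOperator{\gl}{GL}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Black Box Complexity of\\ Affine Strictly Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study functions on $n$ bits obtained by composing an unknown
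  strictly monotone function with an unknown invertible affine map
  over $\F$. Their black box complexity is shown to be
  $\Theta(n^3/\log^2 n)$. The upper bound is attained by a randomized
  polynomial time algorithm which only compares function values and
  which recovers the affine map up to the order of the coordinates. It
  assumes neither a sparse spectrum nor any gap between values. The
  lower bound applies to all algorithms, even for integer-valued
  functions with a range of linear size. Strictness cannot be dropped:
  for some weakly monotone functions, an unknown affine map raises the
  complexity from linear to exponential.
\end{abstract}

\section{Introduction}

The difficulty of a search problem depends on how its solutions are
encoded. Liepins and Vose \cite{lv} showed that an affine change of
encoding can turn a deceptive function into an easy one. This is only
useful if the good encoding can be found. Suppose that a function is
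easy in some affine encoding, and that we know neither the function
nor the encoding. How many evaluations does it take to maximize it?

Berny \cite{berny} studied the case where the easy function is OneMax.
He introduced affine OneMax (AOM) functions and observed that standard
heuristics do no better than random search on a random instance. He
nevertheless proved that their black box complexity \cite{djw} is
$O(n^{10}\log^2 n)$, by applying the Kushilevitz-Mansour algorithm
\cite{km}. Algorithms for the sparse Walsh transform \cite{azkk} bring
this down to a nearly quadratic number of evaluations. Both approaches
learn the whole function, which is possible because it has only $n+1$
nonzero Fourier coefficients. Berny asked what happens when OneMax is
replaced by other functions and pointed to the loss of sparsity as the
obstacle.

We answer this question for all strictly monotone functions, that is,
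all functions which increase whenever a bit is changed from 0 to 1.
They are a standard model of easy problems in evolutionary computation
\cite{djswz,lengler}. When their variables are known, even up to
complementation, a hill climber maximizes them in $n+1$ evaluations.
However, they cannot be learned exactly in polynomial time, since the
points of a Hamming layer can be ranked arbitrarily. Their spectrum
can be full, and the effect of a variable can be arbitrarily small.

Let $\cM$ be the class of compositions of strictly monotone functions
with invertible affine maps. Its unrestricted black box complexity
$B_{\cM}$ is the least worst-case expected number of evaluations that
a randomized algorithm makes until it evaluates the maximal point.
Evaluations are exact. We prove that
\[
  B_{\cM}=\Theta\bigl(n^3/\log^2 n\bigr).
\]
The algorithm runs in polynomial time and only compares values. It
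learns the encoding without learning the function. To our knowledge,
no polynomial upper bound was known for this class.

The upper bound starts from two classical facts about monotone Boolean
functions. Each nonconstant Fourier coefficient is dominated by those
of its variables, and some variables have large influence
\cite{kkl,talagrand}. The difficulty is that a parity of several
variables can have the same coefficient as a single variable. If it is
taken for a variable and fixed, monotonicity may be lost. We show that
such ties are rigid. This allows us to find exact coordinate subspaces
from coarse estimates, and then a short list which contains a true
coordinate direction.

The lower bound uses a variant of the random monotone functions of
Blum, Burch, and Langford \cite{bbl}. On distant points, our functions
look like OneMax with noise of size $n/\log n$. Each evaluation then
carries $O(\log^2 n/n)$ bits about the affine map on average, whereas
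$\Omega(n^2)$ bits are needed even to find two nearby points. This
last step adapts the Fourier analytic approach to the communication
complexity of matrix rank \cite{sw,ss}. The influence bound and the
functions of \cite{bbl} are also known to match in the weak learning
of monotone functions \cite{ow}, where the variables are given.

Sec.~\ref{sec:general} defines the class and collects its Fourier
properties. Sec.~\ref{sec:hidden} explains how hidden coordinates can
be extracted from large coefficients. Sec.~\ref{sec:bbc} proves both
bounds, and Sec.~\ref{sec:conclusion} lists open problems. Throughout,
$\log$ is the binary logarithm and, in asymptotic statements, $n$ is
sufficiently large.

\section{General case}
\label{sec:general}

\paragraph{Definition and basic properties}

We identify bit vectors with elements of $\F^n$. The canonical basis
is $(e_i)$, and $\ell(y)$ is the number of ones in $y$.

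\begin{definition}
  A function $g:\F^n\to\mathbb{R}$ is strictly monotone if
  $g(y+e_i)>g(y)$ whenever $y_i=0$. The class $\cM$ consists of all
  functions $f(x)=g(Mx+b)$, where $g$ is strictly monotone,
  $M\in\gl(n,\F)$, and $b\in\F^n$.
\end{definition}

Such a function has the unique maximal point $M^{-1}(1^n+b)$. AOM
functions are the case $g=\ell$. The following example shows why we
require a strict inequality.

\begin{theorem}
  \label{thm:weak}
  Let $n$ be even and consider the nondecreasing function
  $g(y)=\sum_{i=1}^{n/2}\max(y_{2i-1},y_{2i})+\prod_{i=1}^n y_i$. Its
  translates have black box complexity $O(n)$. Its compositions with
  invertible affine maps have black box complexity at least
  $3^{n/2}/2$.
\end{theorem}

\begin{proof}
  For a translate, try the four values of each pair of bits with the
  other bits fixed. The worst value is unique and its complement is
  optimal. Now compose $g$ with a uniform block diagonal matrix with
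  blocks in $\gl(2,\F)$. The sum is unchanged. The product becomes the
  indicator of a point which is uniform in a set of size $3^{n/2}$.
  Until that point is evaluated, the answers do not depend on it.
\end{proof}

Until the end of the proof of the upper bound, fix $f\in\cM$ and write
$y=Mx+b$. Let $r_1,\dots,r_n$ be the rows of $M$, seen as linear
forms, and $v_1,\dots,v_n$ the columns of $M^{-1}$. Adding $v_i$ to
$x$ flips $y_i$ and nothing else. For $I\subseteq[1..n]$, let
$V_I=\spn\{v_i:i\in I\}$. The restriction of $f$ to $V_I$ is a
strictly monotone function of $(y_i)_{i\in I}$.

In the analysis, a linear form $S$ on $V_I$ is identified with the set
$\{i\in I:S(v_i)=1\}$. Addition of forms becomes symmetric difference,
and the restriction of $r_i$ becomes $\{i\}$. An algorithm which knows
some basis of $V_I$ can do linear algebra on forms, but it does not
know which sets they represent.

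\paragraph{Fourier analysis}

For a function $\varphi$ on $V_I$, let
$\widehat\varphi(S)=\E(\varphi\chi_S)$, where $\chi_S(x)=(-1)^{S(x)}$
and $x$ is uniform on $V_I$. The first lemma is standard.

\begin{lemma}
  \label{lem:dom}
  Suppose that $\varphi$ is nondecreasing in $y_i$, or nonincreasing
  in $y_i$. Let $\Delta(x)=|\varphi(x+v_i)-\varphi(x)|/2$. For all
  $S\ni i$,
  \[
    |\widehat\varphi(S)|=|\E(\Delta\,\chi_{S\setminus\{i\}})|
    \le\E(\Delta)=|\widehat\varphi(\{i\})|.
  \]
\end{lemma}

\begin{proof}
  We have
  $2\widehat\varphi(S)=\E\bigl((\varphi(x)-\varphi(x+v_i))\chi_S(x)\bigr)$.
  Moreover $(\varphi(x)-\varphi(x+v_i))\chi_{\{i\}}(x)=\pm2\Delta(x)$,
  with a sign which does not depend on $x$.
\end{proof}

Strict monotonicity provides a certificate for a row of $M$. For
$v\ne0$, define $s_v(x)=\sign(f(x+v)-f(x))\in\{-1,0,1\}$ on $\F^n$.

\begin{lemma}
  \label{lem:cert}
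  For all $i$, $s_{v_i}=(-1)^{b_i}\chi_{r_i}$. Conversely, if
  $|\widehat{s_v}(S)|>1/\sqrt2$ then $S=r_i$ for some $i$ with
  $r_i(v)=1$, and $\widehat{s_v}(S)$ has sign $(-1)^{b_i}$.
\end{lemma}

\begin{proof}
  The first claim is strict monotonicity. Since $s_v(x+v)=-s_v(x)$, a
  nonzero coefficient satisfies $S(v)=1$. Hence some $i\in S$ has
  $r_i(v)=1$. Raising $y_i$ increases $f(x)$ and decreases $f(x+v)$,
  so $s_v$ is nonincreasing in $y_i$. If $S\ne\{i\}$,
  Lemma~\ref{lem:dom} gives two coefficients of magnitude greater than
  $1/\sqrt2$, against Parseval's identity. The sign follows from
  $\E(s_v\cdot(-1)^{y_i})\ge0$.
\end{proof}

In particular, $f$ determines the pairs $(r_i,b_i)$ up to their order.

A \emph{cut} of $V_I$ is a function $h$ which equals $1$ where
$f(x)\ge f(x_0)$ and $-1$ elsewhere, for some $x_0\in V_I$. It is
nondecreasing in every $y_i$ and is evaluated by one comparison. It is
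\emph{balanced} if $|\E(h)|\le0.7$. Given a cut, let
\[
  P_i=\{x\in V_I:h(x)\ne h(x+v_i)\},\qquad
  \iota_i=\proba(P_i),\qquad c(S)=|\widehat h(S)|.
\]
The number $\iota_i$ is the influence of $i$. By Lemma~\ref{lem:dom},
$c(S)\le\iota_i=c(\{i\})$ for all $i\in S$.

\begin{lemma}
  \label{lem:tal}
  There is a constant $c_0>0$ with the following property. If $h$ is
  balanced and $d=|I|\ge1$ then, for some $j\in[1..d]$, the $j$-th
  largest influence is at least $c_0\ln(2d)/\sqrt{jd}$.
\end{lemma}

\begin{proof}
  Talagrand's inequality \cite{talagrand} states that every Boolean
  function satisfies
  $\sum_i\iota_i/\ln(e/\iota_i)\ge c_1\operatorname{Var}(h)$, where
  $c_1>0$ is an absolute constant. Here $\operatorname{Var}(h)>1/2$.
  Choose $c_0<c_1/16$ such that
  $c_0\ln(2d)/\sqrt d\le(2d)^{-1/4}$ for all $d\ge1$. If the claim
  fails then $\sum_i\iota_i\le2c_0\ln(2d)$ and
  $\ln(e/\iota_i)\ge\frac14\ln(2d)$ for all $i$. The sum in
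  Talagrand's inequality is then at most $8c_0<c_1/2$, a
  contradiction.
\end{proof}

\section{Hidden coordinates}
\label{sec:hidden}

In this section we fix a cut $h$ of $V_I$. Its largest nonconstant
coefficient need not belong to a single variable. For the majority of
three bits, for instance, $c(\{1,2,3\})=c(\{1\})$. We measure how
close $S\ni i$ is to a tie with $\{i\}$ by its \emph{defect}
\[
  \delta_i(S)=\iota_i-c(S)\ge0.
\]
By Lemma~\ref{lem:dom}, the part of $P_i$ on which
$\chi_{S\setminus\{i\}}$ takes its minority value has probability
$\delta_i(S)/2$.

\begin{lemma}
  \label{lem:ties}
  Defects have the following properties.
  \begin{enumerate}
  \item If $S_1,\dots,S_k$ contain $i$ and $k$ is odd then
    $\delta_i(S_1+\dots+S_k)\le\sum_t\delta_i(S_t)$.
  \item If $S_1,\dots,S_k$ contain $i$ and are linearly independent,
    $\iota_i>0$, and $\sum_t\delta_i(S_t)\le\iota_i$, then
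    $k\le2+\log(1/\iota_i)$.
  \item Let $i\ne j$ belong to $S$, let $j\in T$, and let $T'$ be the
    image of $T$ under the transposition of $i$ and $j$. Then
    $\delta_i(T')\le\delta_j(T)+2\delta_i(S)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  All the characters $\chi_{S_t+\{i\}}$ are constant on a common
  subset of $P_i$ of probability at least
  $\iota_i-\frac12\sum_t\delta_i(S_t)$. So is their product, which
  proves the first property. In the second one, the forms $S_t+\{i\}$
  have rank at least $k-1$. Hence $\iota_i/2\le2^{-(k-1)}$.

  For the third one, partition $V_I$ into squares
  $x+\spn\{v_i,v_j\}$. By monotonicity, on each square $h$ is either
  symmetric in $y_i$ and $y_j$, or a nonconstant function of just one
  of them. Let $a_i$ and $a_j$ be the fractions of squares of the last
  two kinds. A square counted by $a_i$ lies in $P_i$, and
  $\chi_{S\setminus\{i\}}$ takes each sign on half of it. Thus
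  $a_i\le\delta_i(S)$ and, likewise, $a_j\le\delta_j(S)$. Let $h'$ be
  $h$ with $y_i$ and $y_j$ exchanged. Then
  \[
    c(T)-c(T')\le\E|h-h'|=a_i+a_j\le\delta_i(S)+\delta_j(S)
    =2\delta_i(S)+\iota_j-\iota_i,
  \]
  which rearranges to the claim.
\end{proof}

From now on, $\theta\le1/2$ is a power of two and
\[
  m=\log(1/\theta)+3,\qquad \eta=\theta/m^2,\qquad \eps=\eta/4.
\]
The influences may be so dense around $\theta$ that no threshold
separates them at precision $\eps$. The next lemma shows that there is
still a set of variables which no near tie can leave.

\begin{lemma}
  \label{lem:closed}
  There is a set $J$ with
  $\{i:\iota_i\ge\theta\}\subseteq J\subseteq\{i:\iota_i\ge3\theta/4\}$
  such that $\delta_i(S)>\eta$ whenever $i\in S\cap J$ and
  $S\not\subseteq J$.
\end{lemma}

\begin{proof}
  Draw an arc $i\to j$ if some $S$ containing $i$ and $j$ has
  $\delta_i(S)\le\eta$. Along such an arc,
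  $\iota_j\ge c(S)\ge\iota_i-\eta$. Let $J$ be the set of indices
  reachable from $\{i:\iota_i\ge\theta\}$. Since $m\eta\le\theta/4$,
  it suffices to exclude a shortest path $i_0\to\dots\to i_m$ with
  $\iota_{i_0}\ge\theta$.

  Suppose there is one, and let $S_t$ witness the arc
  $i_t\to i_{t+1}$. As the path is shortest, $S_t$ contains no $i_s$
  with $s>t+1$. Apply to $S_t$ the transpositions
  $(i_{t-1}\,i_t),\dots,(i_0\,i_1)$, in this order, and call the
  result $T_t$. It contains $i_0$, and
  $\delta_{i_0}(T_t)\le(2t+1)\eta$ by Lemma~\ref{lem:ties}(3). It
  still contains $i_{t+1}$ and no $i_s$ with $s>t+1$. Therefore
  $T_0,\dots,T_{m-1}$ are linearly independent. Their defects add up
  to at most $m^2\eta=\theta\le\iota_{i_0}$.
  Lemma~\ref{lem:ties}(2) gives $m\le2+\log(1/\theta)$, a
  contradiction.
\end{proof}

The algorithm will see the spectrum of $h$ through the following data.

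\begin{definition}
  A $\theta$-table is a set $L$ of nonzero forms on $V_I$, with
  weights $w(S)$, such that $L$ contains every nonzero $S$ with
  $c(S)\ge\theta/2$, and every $S\in L$ satisfies $c(S)\ge\theta/4$
  and $|w(S)-c(S)|\le\eps$.
\end{definition}

By Parseval's identity, $|L|\le16/\theta^2$. Scan $L$ by nonincreasing
weight and keep each form which is not spanned by the previous ones.
This yields a basis $B$ of $\spn L$. The \emph{expansion} of a form in
$\spn L$ is the subset of $B$ whose sum it is. The construction has
the following property.
\begin{quote}
  (G) If a form is a sum of members of $L$ of weight at least $t$, its
  expansion only contains forms of weight at least $t$. The same holds
  with strict inequalities.
\end{quote}
Call $X\subseteq B$ \emph{closed} if, whenever $\beta\in X$ occurs in
the expansion of some $T\in L$ with $w(T)\ge w(\beta)-2\eps$, that
whole expansion is in $X$. Let $X(L,w)$ be the least closed set
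containing all $\beta\in B$ with $w(\beta)\ge3\theta/2$. It can be
computed from the table in polynomial time.

\begin{lemma}
  \label{lem:split}
  The span of $X=X(L,w)$ consists exactly of the subsets of some set
  $K$, with
  $\{i:\iota_i\ge2\theta\}\subseteq K\subseteq\{i:\iota_i\ge3\theta/4\}$.
  In particular $|X|=|K|$, and the common kernel of the forms in $X$
  is $V_{I\setminus K}$.
\end{lemma}

\begin{proof}
  Take $J$ from Lemma~\ref{lem:closed}. All singletons of $J$ are in
  $L$. We first observe:
  \begin{quote}
    $(*)$ Let $U\subseteq J$ be a sum of members of $L$, each of
    weight at least $t$ and none contained in $J$. Then the expansion
    of $U$ only contains forms of weight greater than $t+2\eps$.
  \end{quote}
  Indeed, each $i\in U$ belongs to some summand $S$, so
  $w(\{i\})\ge\iota_i-\eps>c(S)+\eta-\eps\ge t+2\eps$. Now apply (G)
  to $U=\sum_{i\in U}\{i\}$.

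  Next we show that $B_J=\{\beta\in B:\beta\subseteq J\}$ is closed.
  Let $T\in L$ have an expansion which is not contained in $B_J$.
  Write $T=U+S_1+\dots+S_k$, where $U$ is the sum of its terms in
  $B_J$ and $S_1,\dots,S_k$ are the other terms, $k\ge1$. If
  $T\subseteq J$ then $S_1+\dots+S_k\subseteq J$, and $(*)$ with
  $t=\min_a w(S_a)$ gives a contradiction. So $T\not\subseteq J$. By
  (G), $w(S_a)\ge w(T)$ for all $a$. Applying $(*)$ to
  $U=T+S_1+\dots+S_k$ shows that every term $\beta\in B_J$ of $T$ has
  $w(\beta)>w(T)+2\eps$. Hence $B_J$ is closed.

  If $w(\beta)\ge3\theta/2$ then $c(\beta)\ge\theta$, so
  $\beta\subseteq J$. It follows that $X\subseteq B_J$. Let
  $K=\{i:\{i\}\in\spn X\}$. Then $K\subseteq J$ and, by (G), $K$
  contains every $i$ with $\iota_i\ge2\theta$.

  It remains to prove that every $\beta\in X$ is contained in $K$. We
  use induction on decreasing weight. Let $\pi$ be the linear
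  projection which deletes from an expansion the terms outside $X$.
  Then $\beta=\sum_{i\in\beta}\pi(\{i\})$. If $i\in K$ then
  $\pi(\{i\})=\{i\}$. If $i\in\beta\setminus K$, the expansion of
  $\{i\}\in L$ is not contained in $X$. Since $X$ is closed, every
  term $\beta'$ of $\pi(\{i\})$ satisfies
  \[
    w(\beta')>w(\{i\})+2\eps\ge\iota_i+\eps\ge c(\beta)+\eps\ge w(\beta).
  \]
  By induction $\beta'\subseteq K$. Thus $\beta\subseteq K$.
\end{proof}

The same table can be used repeatedly to separate the variables in $K$
from each other.

\begin{lemma}
  \label{lem:cand}
  Let $K$ be as above and $\emptyset\ne K'\subseteq K$. From the table
  and a basis of $V_{K'}$, one can compute in polynomial time at most
  $16/\theta^2$ nonzero vectors of $V_{K'}$, one of which is $v_i$ for
  some $i\in K'$.
\end{lemma}

\begin{proof}
  Scan $L$ by nonincreasing weight, this time keeping each form whose
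  restriction to $V_{K'}$ is not spanned by the previous restrictions.
  Let $B'$ be the set of kept forms and $\beta_0$ the last one. Since
  $L$ contains the singletons of $K'$, the restrictions of $B'$ are a
  basis of the dual of $V_{K'}$. For $T\in L$, let $D_T\subseteq B'$
  be the expansion of its restriction in this basis. The candidate
  attached to $T$ is the vector $v\in V_{K'}$ defined by
  \[
    \{\beta\in B':\beta(v)=1\}=D_T\cup\{\beta_0\}.
  \]

  Some $i\in\beta_0\cap K'$ has $w(\{i\})\le w(\beta_0)$, for
  otherwise $\beta_0$ would not have been kept. Let
  $D=\{\beta\in B':i\in\beta\}$, which contains $\beta_0$. Each
  $\beta\in D$ has $w(\beta)\ge w(\{i\})$, hence
  $\delta_i(\beta)\le2\eps$. Any $m$ members of $D$ would have total
  defect at most $2m\eps\le\theta/8\le\iota_i$, and
  Lemma~\ref{lem:ties}(2) would give $m\le2+\log(4/(3\theta))<m$. So
  $|D|<m$.

  One of $D$ and $D\setminus\{\beta_0\}$ has odd size. Let $T$ be its
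  sum. By Lemma~\ref{lem:ties}(1),
  $c(T)\ge3\theta/4-\theta/8$, so $T\in L$. As
  $D_T\cup\{\beta_0\}=D$, the candidate attached to $T$ is $v_i$.
\end{proof}

\section{Black box complexity}
\label{sec:bbc}

\paragraph{Upper bound}

Tables can be computed in polynomial time by the algorithms of
\cite{gl,km}. To avoid losing logarithmic factors, we combine the
coding variant of the Goldreich-Levin algorithm \cite{goldreich} with
a way of linking hash buckets borrowed from sparse recovery
\cite{lnnt}.

\begin{lemma}
  \label{lem:table}
  Given a basis of $V_I\ne\{0\}$, a balanced cut can be found with
  $O(\log n)$ evaluations. Given a cut and $\theta\ge n^{-2}$, a
  $\theta$-table can be found with $O(n/\theta^2)$ evaluations. Both
  procedures only compare values, run in polynomial time, and fail
  with probability $O(n^{-3})$.
\end{lemma}

\begin{proof}
  Since $f(x)\ne f(x+v_i)$, no value is taken on more than half of
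  $V_I$. So some set $\{f\ge t\}$ has probability in $[1/4,3/4]$.
  Sample $O(\log n)$ points. By the Dvoretzky-Kiefer-Wolfowitz
  inequality, with probability $1-O(n^{-3})$, the empirical
  frequencies of all such sets are accurate within $1/20$. Then some
  sample point $x_0$ gives $\{f\ge f(x_0)\}$ a frequency in
  $[1/5,4/5]$, and any such point defines a balanced cut.

  For the table, identify $V_I$ and its dual with $\F^d$. Fix binary
  linear codes of constant rate which are decodable in polynomial time
  from a fraction $\gamma>0$ of errors \cite{justesen}. Let $k$ be the
  least integer with $2^k\ge10^5/(\gamma\theta^2)$, and let
  $R=2\lceil C\log n\rceil$ for a large constant $C$. Draw independent
  uniform $k\times d$ matrices $A_1,\dots,A_R$. For $a\in[1..R]$ and a
  bucket $t\in\F^k$, let
  \[
    H_{a,t}(z)=2^{-k}\sum_{s\in\F^k}(-1)^{s\cdot t}h(z+A_a^\intercal s)
    =\sum_{u\,:\,A_au=t}\widehat h(u)\chi_u(z).
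  \]
  For given $a$ and $z$, $2^k$ evaluations yield these numbers for all
  buckets.

  Let $(E_1u,\dots,E_Ru)$ be a Reed-Solomon encoding of $u$, of rate
  $1/2$, over the field with $2^{\lceil2n/R\rceil}$ elements. The
  \emph{$a$-th message} of $u$ is $(A_1u,\dots,A_Ru,E_au)$. It has
  $O(n/R)$ bits. Encode it with the binary code. Each bit of the
  codeword equals $u\cdot z'$ for a known vector $z'$. For each such
  bit, draw a fresh uniform $z$, and let every bucket $t$ guess $0$ if
  $H_{a,t}(z)H_{a,t}(z+z')>0$ and $1$ otherwise. Each pair $(a,t)$
  then decodes its guesses into a message. The total cost is
  $O(n2^k)=O(n/\theta^2)$.

  Fix $u$ with $c(u)\ge\theta/2$. The sum of $c(u')^2$ over the other
  members $u'$ of its bucket under $A_a$ has expectation at most
  $2^{-k}$. Call $a$ good if this sum is at most $100\cdot2^{-k}$. The
  indices are independently good with probability at least $0.99$. For
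  good $a$, Chebyshev's inequality shows that $H_{a,A_au}(z)$ has the
  sign of $\widehat h(u)\chi_u(z)$, except with probability
  $0.004\gamma$. So each guess of this bucket is wrong with
  probability at most $0.008\gamma$. By Markov's inequality, it
  decodes the $a$-th message of $u$ with probability at least $0.99$,
  independently over $a$ once the matrices are fixed. By Hoeffding's
  inequality, at least $0.9R$ messages of $u$ are decoded, except with
  probability $n^{-7}$. There are at most $4n^4$ such forms $u$.

  For each pair $(a,t)$, read $t_1,\dots,t_R$ from its message,
  collect the Reed-Solomon symbols of the pairs
  $(1,t_1),\dots,(R,t_R)$, and decode them. With probability
  $1-O(n^{-3})$, the resulting list of at most $R2^k$ forms contains
  every $u$ with $c(u)\ge\theta/2$. Estimate all their coefficients
  within $\eps$ from one fresh sample of size
  $O(\eps^{-2}\log n)=O(\theta^{-2}\log^5n)$. Keep the nonzero forms
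  whose estimated magnitude is at least $3\theta/8$.
\end{proof}

\begin{lemma}
  \label{lem:test}
  Let $\mathcal{C}\subseteq V_{K'}$ be a list of $O(n^2)$ nonzero
  vectors which contains some $v_i$. There is a polynomial time
  comparison-based procedure which, with probability $1-O(n^{-3})$,
  returns $(r_j,b_j)$ for some $j\in K'$. Its expected number of
  evaluations is $O(|\mathcal{C}|+n\log n)$.
\end{lemma}

\begin{proof}
  We use the affine version of the linearity test of \cite{blr}. A
  round for $v$ draws uniform $x,x',x''$ and checks that
  \[
    s_v(x)\,s_v(x')\,s_v(x'')\,s_v(x+x'+x'')=1.
  \]
  Let $\rho_v$ be the probability that a round fails. Test the
  candidates in turn, discard each one at its first failure, and
  accept the first one to pass $\lceil1000\ln n\rceil$ rounds. Some
  candidate is accepted because $\rho_{v_i}=0$.

  A candidate with $\rho_v>10^{-4}$ takes $O(1)$ rounds in
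  expectation. Any other candidate is accepted with probability at
  least $n^{-1/2}$, so at most $\sqrt n$ of those are tested in
  expectation. The tests therefore cost
  $O(|\mathcal{C}|+\sqrt n\log n)$.

  Except with probability $|\mathcal{C}|n^{-10}$, the accepted vector
  has $\rho_v\le0.01$. The mean of the tested product is
  $\sum_S\widehat{s_v}(S)^4$, which is then at least $0.98$. By
  Parseval's identity, some $S$ has $|\widehat{s_v}(S)|\ge0.98$. By
  Lemma~\ref{lem:cert}, $s_v$ agrees with $(-1)^{b_j}\chi_{r_j}$ on at
  least $98\%$ of the points, for some $j$ with $r_j(v)=1$. In
  particular $j\in K'$. The $k$-th bit of $r_j$ is found by a majority
  vote of $s_v(x)s_v(x+e_k)$ over $O(\log n)$ random points. A last
  vote on $s_v(x)\chi_{r_j}(x)$ gives $b_j$.
\end{proof}

Alg.~\ref{alg:main} has two phases. The first one removes blocks of
influential variables until none is left, so that even the weakest
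variables are eventually seen. The second one goes through the blocks
in reverse order and identifies their variables one at a time.

\begin{algorithm}
  \caption{Algorithm for $\cM$}
  \label{alg:main}
  \begin{algorithmic}[1]
    \STATE $V\leftarrow\F^n$
    \WHILE{$V\ne\{0\}$}
    \STATE $d\leftarrow\dim V$; $\theta\leftarrow1$; find a balanced cut $h$ of $V$
    \REPEAT
    \STATE $\theta\leftarrow\theta/2$
    \STATE compute a $\theta$-table $(L,w)$ of $h$ and $X=X(L,w)$
    \UNTIL{$|X|\ge c_0^2\ln^2(2d)/(16d\theta^2)$}
    \STATE store the record $(V,L,w)$
    \STATE $V\leftarrow\{x\in V:\beta(x)=0\text{ for all }\beta\in X\}$
    \ENDWHILE
    \FORALL{records $(V,L,w)$, from last to first}
    \WHILE{$W=\{x\in V:r(x)=0\text{ for all rows }r\text{ found}\}\ne\{0\}$}
    \STATE list candidates in $W$ by Lemma~\ref{lem:cand}
    \STATE find a new pair $(r_j,b_j)$ by Lemma~\ref{lem:test}
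    \ENDWHILE
    \ENDFOR
    \STATE evaluate the solution of the system $r_j(x)=1+b_j$, $j\in[1..n]$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:upper}
  There is a randomized polynomial time comparison-based algorithm
  which, on every $f\in\cM$, makes $O(n^3/\log^2n)$ evaluations and,
  with probability at least $2/3$, finds the set of pairs $(r_i,b_i)$
  and the maximal point. Consequently $B_{\cM}=O(n^3/\log^2n)$.
\end{theorem}

\begin{proof}
  We analyze Alg.~\ref{alg:main} up to the first failure of a
  subroutine. By Lemma~\ref{lem:split}, in the first phase $V$ is
  always of the form $V_I$.

  Consider the inner loop. Take $j$ from Lemma~\ref{lem:tal} and let
  $\iota$ be the $j$-th largest influence. If the loop reaches the
  value $\theta\in(\iota/4,\iota/2]$, Lemma~\ref{lem:split} gives
  \[
    |X|\ge j\ge\frac{c_0^2\ln^2(2d)}{d\iota^2}
    \ge\frac{c_0^2\ln^2(2d)}{16d\theta^2}.
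  \]
  So the loop stops, with $\theta\ge n^{-2}$ and a nonempty block $K$.
  Since $d/\ln^2(2d)=O(n/\log^2n)$, the stopping condition implies
  \begin{equation}
    \label{eq:theta}
    \theta^{-2}=O\bigl(|K|\,n/\log^2n\bigr).
  \end{equation}
  The costs of the successive tables form a geometric series with sum
  $O(n\theta^{-2})$. The blocks partition $[1..n]$, so the first phase
  costs $O(n^3/\log^2n)$.

  In the second phase, consider the record with space $V_I$ and block
  $K$. By induction, the rows found so far are those indexed by
  $I\setminus K$ and by a part of $K$. Hence $W=V_{K'}$, where $K'$ is
  the rest of $K$, and each iteration finds a new row indexed by $K'$.
  By \eqref{eq:theta}, an iteration has $O(n^2/\log^2n)$ candidates
  and an expected cost of the same order. There are $n$ iterations in
  all.

  The algorithm makes $O(n\log n)$ calls to subroutines, so one of
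  them fails with probability $o(1)$. Abort the run if a step is
  undefined, if $\theta$ drops below $n^{-2}$, or after
  $Cn^3/\log^2n$ evaluations, where $C$ is a large constant. By
  Markov's inequality, the success probability is at least $2/3$.
  Independent restarts give the bound on $B_{\cM}$.
\end{proof}

For pseudo-linear functions, which are among the cases proposed in
\cite{berny}, the same method is faster.

\begin{corollary}
  Suppose that $g$ is a strictly increasing function of
  $\sum_i a_iy_i$, with arbitrary real weights $a_i>0$. Then
  Theorem~\ref{thm:upper} holds with $O(n^2\log n)$ evaluations.
\end{corollary}

\begin{proof}
  Cuts are now linear threshold functions of $y$. The squares of their
  Fourier coefficients of degree at most one add up to at least $1/2$
  \cite{gotsman}. A balanced cut thus has $\sum_i\iota_i^2\ge0.01$. So
  for some $j$, the square of the $j$-th largest influence is at least
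  $0.01/(j(1+\ln n))$. Use the stopping condition
  $|X|\ge1/(1600\,\theta^2(1+\ln n))$. Then \eqref{eq:theta} becomes
  $\theta^{-2}=O(|K|\log n)$, and both phases cost $O(n^2\log n)$.
\end{proof}

\paragraph{Lower bound}

For a vector or matrix $Y$ with $n$ rows, let $Y^{(1)}$ consist of its
first $\lfloor n/2\rfloor$ rows and $Y^{(2)}$ of the others. A
\emph{product function} has the form $\varphi(Y^{(1)})\psi(Y^{(2)})$.
The first two lemmas are in the spirit of \cite{sw,ss}. Interpolation
in the size of a hidden subspace goes back to \cite{knp}, and the
passage from information to bounded product functions is similar to
\cite{bw}. We give complete proofs of the versions that we need.

Let $\mu_j$ be the following distribution. Draw a uniform
$j$-dimensional subspace $H$ of $\F^n$, then a uniform $n\times n$
matrix $Y$ such that $YH=\{0\}$. Let $D=\lfloor n/32\rfloor$.

\begin{lemma}
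  \label{lem:poly}
  Let $F(Y)=\varphi(Y^{(1)})\psi(Y^{(2)})$ with
  $|\varphi|,|\psi|\le1$. There is a real polynomial $P$ of degree
  less than $D$ such that, for all $j\in[0..2D]$,
  \[
    |\E_{\mu_j}(F)-P(2^j)|\le2^{-n^2/256+O(n)}.
  \]
\end{lemma}

\begin{proof}
  Characters of the space of matrices are indexed by matrices $Z$.
  Given $H$, the mean of $\chi_Z$ is $1$ if the rows of $Z$ lie in $H$
  and $0$ otherwise. Hence
  \[
    \E_{\mu_j}(F)=\sum_{r=0}^n a_r\prod_{t=0}^{r-1}\frac{2^j-2^t}{2^n-2^t},
    \qquad
    a_r=\sum_{\rank Z=r}\widehat\varphi(Z^{(1)})\widehat\psi(Z^{(2)}).
  \]
  The terms with $r<D$ define $P$.

  Split the sum $a_r$ according to the ranks $r_1,r_2\le r$ of the two
  halves. They satisfy $r_1+r_2\ge r$. Given $Z^{(1)}$, the number of
  possible $Z^{(2)}$ is at most
  \[
    d_1=2^{n(r-r_1)}\cdot2^{r^2}\cdot2^{r_2(n+1)/2}.
  \]
  The three factors count the choices of the row space of $Z$, of the
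  row space of $Z^{(2)}$ within it, and of the rows of $Z^{(2)}$. Let
  $d_2$ be the symmetric bound. By the Cauchy-Schwarz inequality and
  Parseval's identity, this part of the sum has magnitude at most
  $\sqrt{d_1d_2}\le2^{nr+r^2-r(n-1)/4}$.

  The product which multiplies $a_r$ vanishes for $r>j$ and is at most
  $2^{r(j-n)}$ otherwise. For $r\le j\le n/16$, the term of index $r$
  therefore has magnitude at most $(r+1)^22^{-r(n-2)/8}$. Sum over
  $r\ge D$.
\end{proof}

\begin{lemma}
  \label{lem:info}
  Let $N$ be a uniform $n\times(n+1)$ matrix over $\F$. Let $\Pi$ be a
  random variable whose conditional density at each point $\pi$ is a
  product function of $N$, and let $\cI$ be the mutual information of
  $N$ and $\Pi$, in bits. Suppose that $\Pi$ determines a set
  $\mathcal{Z}(\Pi)$ of at most $n^6$ nonzero vectors of $\F^{n+1}$.
  Then
  \[
    \proba\bigl(\ell(Nz)\le n/400\text{ for some }z\in\mathcal{Z}(\Pi)\bigr)
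    \le1200\,\cI/n^2+o(1).
  \]
\end{lemma}

\begin{proof}
  Given $\Pi=\pi$, the two halves of $N$ are independent. Let
  $\varphi_\pi$ and $\psi_\pi$ be their densities relative to the
  uniform distributions. Then
  $\cI=\E\log\varphi_\Pi(N^{(1)})+\E\log\psi_\Pi(N^{(2)})$, and both
  terms are nonnegative. Since $t\log(1/t)\le1$ on $[0,1]$, the
  positive part of each logarithm has expectation at most $\cI+1$. Let
  $\mathcal{E}$ be the event that both densities are at most
  $\Lambda=2^{n^2/600}$. By Markov's inequality, it fails with
  probability at most $1200(\cI+1)/n^2$.

  For $z\ne0$, let
  $p_z(N)=\proba(\mathcal{E}\text{ and }z\in\mathcal{Z}(\Pi)\mid N)$.
  By Bayes' rule, $p_z$ is an average of product functions whose
  factors lie in $[0,\Lambda]$. Moreover $\sum_zp_z\le n^6$
  everywhere. Fix $u\in\F^n$ and let
  \[
    \alpha_u=\sum_{z\ne0}\E\bigl(p_z(N)\mathbf{1}[Nz=u]\bigr).
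  \]
  At most $2^{0.026n}$ vectors $u$ have $\ell(u)\le n/400$. It
  therefore suffices to prove that $\alpha_u=O(n^62^{-n/32})$.

  For $t$ uniform in $\F^{n+1}$, define
  $p'_z(N)=\E_t\bigl(\mathbf{1}[t\cdot z=1]\,p_z(N+ut^\intercal)\bigr)$.
  These functions have the same two properties as the $p_z$, and
  \begin{equation}
    \label{eq:shift}
    \sum_{z\ne0}\E\bigl(p'_z(N)\mathbf{1}[Nz=0]\bigr)=\alpha_u/2.
  \end{equation}
  Draw a uniform $(j+1)$-dimensional subspace $H$ of $\F^{n+1}$. Given
  $H$, independently draw a uniform $z\in H\setminus\{0\}$ and a
  uniform $N$ with $NH=\{0\}$. Let $\Phi(j)$ be the expectation of
  $p'_z(N)$. By \eqref{eq:shift}, $\Phi(0)\ge\alpha_u/4$. Conditioning
  on $H$ and $N$ gives
  \[
    0\le\Phi(j)\le n^6/(2^{j+1}-1)\le n^62^{-j}.
  \]
  Conditioned on $z$ instead, $N$ induces a map on
  $\F^{n+1}/\spn\{z\}\cong\F^n$ with distribution $\mu_j$. Averaging
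  Lemma~\ref{lem:poly}, we obtain a polynomial $P$ of degree less than
  $D$ such that, for $j\in[0..2D]$,
  \[
    |\Phi(j)-P(2^j)|\le\Lambda^22^{-n^2/256+O(n)}=2^{-\Omega(n^2)}.
  \]
  Express $P(1)$ by Lagrange interpolation at the nodes
  $2^D,\dots,2^{2D-1}$. The coefficient of $P(2^j)$ has magnitude
  \[
    \prod_{t\in[D..2D-1]\setminus\{j\}}\frac{2^t-1}{|2^t-2^j|}
    \le\prod_{s\ge1}\frac1{1-2^{-s}}<4.
  \]
  Hence $\Phi(0)\le8n^62^{-D}+2^{-\Omega(n^2)}$, as required.
\end{proof}

We now construct the hard functions. Identify $y\in\F^n$ with its
support and let $a=8000\ln(n)/n$. For all $S\subseteq[1..n]$, let
$\xi_S$ be independent exponential variables with rates
$(e^a-1)^{|S|}$, and let
\[
  \tau(y)=\min_{S\subseteq y}\xi_S.
\]
The function $\tau$ is nonincreasing. By the binomial formula,
$\tau(y)$ is exponential with rate $\lambda(y)=e^{a\ell(y)}$. Take two
independent copies $\tau_1,\tau_2$ and define
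\begin{equation}
  \label{eq:g}
  g(y)=\ell(y)+\Bigl\lfloor-\frac{\ln\tau_1(y)+\ln\tau_2(y)}{a}\Bigr\rfloor.
\end{equation}
This function is integer-valued and strictly monotone. On distant
points, the values of $\tau$ are almost independent in the following
sense.

\begin{lemma}
  \label{lem:indep}
  Let $q\le n^3$, let $y_1,\dots,y_q\in\F^n$ have pairwise Hamming
  distances greater than $n/400$, and put $\lambda_k=\lambda(y_k)$.
  Call $\sigma\in\mathbb{R}^q$ typical if
  $n^{-4}\le\lambda_k\sigma_k\le n$ for all $k$. On the set of typical
  vectors, the law of $(\tau(y_1),\dots,\tau(y_q))$ is at least
  $1-n^{-3/2}$ times the law of independent exponential variables with
  rates $\lambda_1,\dots,\lambda_q$.
\end{lemma}

\begin{proof}
  It suffices to consider the region where the coordinates of $\sigma$
  are in a given strict order. Let $\mathcal{S}_k$ be the family of
  subsets of $y_k$ which lie in no $y_l$ with $\sigma_l>\sigma_k$, and
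  let $\lambda'_k\le\lambda_k$ be its total rate. These families are
  disjoint. If $\min_{S\in\mathcal{S}_k}\xi_S=\sigma_k$ for all $k$,
  then $\tau(y_k)=\sigma_k$ for all $k$. On the region, the law in
  question thus dominates the density
  \[
    \prod_k\lambda'_ke^{-\lambda'_k\sigma_k}
    \ge\prod_k\frac{\lambda'_k}{\lambda_k}\cdot\prod_k\lambda_ke^{-\lambda_k\sigma_k}.
  \]
  If $\sigma$ is typical and $\sigma_l>\sigma_k$ then
  $\lambda_l\le n^5\lambda_k$. The subsets common to $y_k$ and $y_l$
  then have total rate
  \[
    \lambda(y_k\cap y_l)=\sqrt{\lambda_k\lambda_l}\,e^{-a\ell(y_k+y_l)/2}
    \le n^{5/2-10}\lambda_k.
  \]
  So $\lambda'_k/\lambda_k\ge1-qn^{-15/2}$, and the product of these
  ratios is at least $1-q^2n^{-15/2}\ge1-n^{-3/2}$.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  $B_{\cM}=\Omega(n^3/\log^2n)$. The bound already holds for the
  integer-valued functions in $\cM$ with $\max f-\min f\le4n$.
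\end{theorem}

\begin{proof}
  Let $q=\lfloor\kappa n^3/\log^2n\rfloor$, where $\kappa>0$ is a
  small constant. Draw $g$ from \eqref{eq:g}, a uniform vector $b$,
  and a uniform matrix $M$, not yet required to be invertible. Fix a
  deterministic algorithm. We may assume that, whatever the answers,
  it makes $q$ distinct queries $x_1,\dots,x_q$. Let $y_k=Mx_k+b$.
  Call the run \emph{spread} if no $y_k$ equals $1^n$ and the pairwise
  distances of the $y_k$ exceed $n/400$.

  We give the algorithm more than the value of $f$. The answer at $y$
  is the pair of real numbers
  \[
    o_s=-\ln\tau_s(y)-a\ell(y)+3a\ell(y^{(s)}),\qquad s=1,2.
  \]
  It determines $g(y)=\lfloor(o_1+o_2)/a\rfloor$.

  \emph{An ideal experiment.} Suppose first that, at each query,
  $\tau_1(y)$ and $\tau_2(y)$ are replaced by fresh independent
  exponential variables with rate $\lambda(y)$. Then
  \[
    o_s=3a\ell(y^{(s)})+G_s,
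  \]
  where the $G_s$ are independent Gumbel variables, with density
  $\exp(-t-e^{-t})$. Let $\Pi$ be the sequence of answers and
  $N=(M\mid b+1^n)$, which is uniform. Since $\Pi$ determines the
  queries, its conditional density is a product function of $N$.

  The rows of $N$ are independent. By the chain rule, the mutual
  information $\cI$ of $N$ and $\Pi$ is at most the sum, over the
  rows, of the mutual information of that row and $\Pi$ given all the
  other rows. By convexity, each summand is at most the largest
  Kullback-Leibler divergence between the laws of $\Pi$ under two
  matrices which differ in that row only. Given the previous answers,
  such a change shifts one component of the next answer by some $t$
  with $|t|\le3a$. The divergence between a Gumbel law and its shift
  by $t$ is $(e^t-1-t)/\ln2=O(a^2)$. Summing over queries and rows,
  \[
    \cI=O(nqa^2)=O(\kappa n^2).
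  \]
  Apply Lemma~\ref{lem:info} to the vectors $(x_k,1)$ and
  $(x_k+x_l,0)$, $k<l$. Their images under $N$ are $y_k+1^n$ and
  $y_k+y_l$. For small enough $\kappa$, the ideal run is spread with
  probability at least $0.95$.

  \emph{The real experiment.} In the ideal experiment, both sequences
  of exponential variables are typical, except with probability
  $2q(n^{-4}+e^{-n})=o(1)$. Fix $M$, $b$, and a spread sequence of
  queries. The event that the algorithm makes these queries and that
  both sequences are typical is a condition on the $2q$ numbers
  $\tau_s(y_k)$. It is the same condition in both experiments. By
  Lemma~\ref{lem:indep}, its real probability is at least
  $(1-n^{-3/2})^2$ times its ideal probability. Sum over the sequences
  and average over $M$ and $b$. The real run is spread with
  probability at least $0.95-o(1)\ge0.9$.

  Finally, $M$ is invertible with probability greater than $1/4$.
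  Also, $g(1^n)-g(0)$ is at most $3n+1$ plus $1/a=o(n)$ times a signed
  sum of four Gumbel variables, so it is at most $4n$ with probability
  $1-o(1)$. Both events hold with probability at least $1/5$.
  Conditioning on them gives a distribution on the stated subclass of
  $\cM$, under which the first $q$ queries miss the maximal point with
  probability at least $1/2$. By Yao's principle, the black box
  complexity of this subclass is at least $q/2$.
\end{proof}

\begin{corollary}
  $B_{\cM}=\Theta(n^3/\log^2n)$. The same holds if only
  comparison-based algorithms with polynomial expected running time
  are allowed.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Whenever some invertible affine encoding makes a function strictly
monotone, that encoding can be recovered in polynomial time from
comparisons. Sparsity of the spectrum is not needed. In the worst
case, maximization takes $\Theta(n^3/\log^2n)$ evaluations, and access
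to numerical values or to unlimited computation saves at most a
constant factor. We have made no attempt to optimize the constants.

Theorem~\ref{thm:weak} rules out an extension to all weakly monotone
functions. An intermediate class consists of weakly monotone functions
in which every point other than $1^n$ has a strictly better neighbor.
It includes LeadingOnes, which is not strictly monotone and is not
covered by our results. We do not know whether this class has
polynomial complexity under an unknown affine map. The same question
arises for strictly increasing combinations of functions of small
disjoint blocks of variables.

\begin{thebibliography}{99}

\bibitem{azkk} A.~Amrollahi, A.~Zandieh, M.~Kapralov, and A.~Krause.
  Efficiently learning Fourier sparse set functions. In
  \emph{NeurIPS}, 2019.

\bibitem{berny} A.~Berny. Affine OneMax. arXiv:2106.06876, 2021.

\bibitem{bbl} A.~Blum, C.~Burch, and J.~Langford. On learning monotone
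  Boolean functions. In \emph{FOCS}, 1998.

\bibitem{blr} M.~Blum, M.~Luby, and R.~Rubinfeld.
  Self-testing/correcting with applications to numerical problems.
  \emph{J. Comput. Syst. Sci.}, 47(3), 1993.

\bibitem{bw} M.~Braverman and O.~Weinstein. A discrepancy lower bound
  for information complexity. In \emph{RANDOM}, 2012.

\bibitem{djswz} B.~Doerr, T.~Jansen, D.~Sudholt, C.~Winzen, and
  C.~Zarges. Mutation rate matters even when optimizing monotonic
  functions. \emph{Evol. Comput.}, 21(1), 2013.

\bibitem{djw} S.~Droste, T.~Jansen, and I.~Wegener. Upper and lower
  bounds for randomized search heuristics in black-box optimization.
  \emph{Theory Comput. Syst.}, 39(4), 2006.

\bibitem{goldreich} O.~Goldreich. \emph{Foundations of Cryptography:
    Basic Tools}, Sec.~2.5.2. Cambridge University Press, 2001.

\bibitem{gl} O.~Goldreich and L.~A. Levin. A hard-core predicate for
  all one-way functions. In \emph{STOC}, 1989.

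\bibitem{gotsman} C.~Gotsman and N.~Linial. Spectral properties of
  threshold functions. \emph{Combinatorica}, 14(1), 1994.

\bibitem{justesen} J.~Justesen. A class of constructive asymptotically
  good algebraic codes. \emph{IEEE Trans. Inf. Theory}, 18(5), 1972.

\bibitem{kkl} J.~Kahn, G.~Kalai, and N.~Linial. The influence of
  variables on Boolean functions. In \emph{FOCS}, 1988.

\bibitem{knp} P.~Koiran, V.~Nesme, and N.~Portier. A quantum lower
  bound for the query complexity of Simon's problem. In \emph{ICALP},
  2005.

\bibitem{km} E.~Kushilevitz and Y.~Mansour. Learning decision trees
  using the Fourier spectrum. \emph{SIAM J. Comput.}, 22(6), 1993.

\bibitem{lnnt} K.~G. Larsen, J.~Nelson, H.~L. Nguyen, and M.~Thorup.
  Heavy hitters via cluster-preserving clustering. In \emph{FOCS},
  2016.

\bibitem{lengler} J.~Lengler. A general dichotomy of evolutionary
  algorithms on monotone functions. \emph{IEEE Trans. Evol. Comput.},
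  24(6), 2020.

\bibitem{lv} G.~E. Liepins and M.~D. Vose. Representational issues in
  genetic optimization. \emph{J. Exp. Theor. Artif. Intell.}, 2(2),
  1990.

\bibitem{ow} R.~O'Donnell and K.~Wimmer. KKL, Kruskal-Katona, and
  monotone nets. In \emph{FOCS}, 2009.

\bibitem{ss} A.~A. Sherstov and A.~A. Storozhenko. The communication
  complexity of approximating matrix rank. arXiv:2410.20094, 2024.

\bibitem{sw} X.~Sun and C.~Wang. Randomized communication complexity
  for linear algebra problems over finite fields. In \emph{STACS},
  2012.

\bibitem{talagrand} M.~Talagrand. On Russo's approximate zero-one law.
  \emph{Ann. Probab.}, 22(3), 1994.

\end{thebibliography}

\end{document}
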